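# How Often Can a Pair-Clustered *t*-Test Be Wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In paired experiments, *t*-tests with pair-clustered standard errors are valid in large samples if no pair is influential. We drop that condition and compute the exact worst case of the 5%-level test, assuming equal-sized clusters and Student critical values. With arbitrary treatment effects and at least four pairs, its largest error rate is exactly 50%. Absent a known bound on outcomes, no confidence interval of finite length has a smaller worst case. With a constant effect and at least 20 pairs, the largest error rate is exactly 12.5%. No nonnegative unbiased variance estimator that is quadratic in the pair differences lowers it.

---

This paper determines what pair-clustered standard errors guarantee when nothing is assumed about the outcomes. It also shows that, in two precise senses, that guarantee cannot be improved.

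Consider a researcher who groups villages into pairs and treats one village per pair at random. De Chaisemartin and Ramirez-Cuellar (2024), hereafter CR, show that she should cluster her standard errors by pair. If she includes pair fixed effects and clusters by village, her 5%-level test rejects a true null up to 16.5% of the time in large samples. If she clusters by pair, the limiting error rate is at most 5%.

CR motivate their recommendation by the requirement that a test control its error rate uniformly over data-generating processes. Their limit theorem, however, assumes that each pair contributes a vanishing share of the estimator's variance. That assumption fails when, say, a rare outcome is concentrated in a handful of villages. We ask how much of their result survives without it. We take the villages to have equal sizes, and use Student critical values.

We first allow arbitrary treatment effects. With four or more pairs, the pair-clustered 95% interval covers the average effect with probability at least 1/2, whatever the potential outcomes. This bound is attained. It is also the best possible guarantee: if outcomes are not known to be bounded, every interval of finite length, however wide, has worst-case coverage of at most 1/2.

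We then suppose that the effect is the same in all pairs, as it is when the treatment does nothing. With 20 or more pairs, the range in which CR's simulations support the test, the largest possible error rate is exactly 12.5%. No nonnegative quadratic variance estimator that is unbiased under a constant effect does better. For the unit-clustered test, the counterpart of CR's 16.5% is exactly 50%.

The reason for the two different answers is the following. The test rejects when a sum of randomly signed terms is large relative to the square root of a sum of squares. With a constant effect, the sum of squares does not depend on the assignment, and the worst case is four dominant pairs whose signs happen to agree. With heterogeneous effects, one coin flip can hide a large effect from both the estimate and its standard error. These examples are simple. The work lies in showing that nothing is worse, which requires two new inequalities for random signs.

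### Related literature

Imai (2008), Imai, King and Nall (2009), and CR show that the pair-clustered variance estimator is conservative in expectation. Bai et al. (2026) embed it in a class of graph-Laplacian estimators, and show that it has minimax bias among the degree-calibrated ones. Our criterion is the finite-sample error rate, and our lower bound covers all of those estimators.

The closest paper is Chen, Kiesel and Woody (2026), who study completely randomized experiments in which a few units dominate. Under balanced allocation, they bound the asymptotic error rate of the usual 95% interval by 57.9% in general, and by 15.9% with a constant effect. They also give examples with limiting error rates of 50% and 12.5%, and our examples are the paired versions of theirs. Their upper-bound arguments, applied to pairs, leave the same two gaps. We close both for paired experiments, in finite samples.

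The constant-effect problem goes back to Efron (1969), who related Student's statistic under symmetry to sums of random signs. Eaton (1970) and Pinelis (1994) bound the tails of those sums, and Székely (2006) conjectures some of their worst-case quantiles. Bentkus and Dzindzalieta (2015) find the best constant, about 3.18, in a comparison with the normal tail, which is the source of the 15.9% above. Keller and Klein (2022) prove Tomaszewski's conjecture, which gives the exact worst-case tail at thresholds between $1$ and $\sqrt2$. Edelman (2025) argues that equal weights are extremal for mid-quantiles and for continuous data. For tail probabilities, a reduction to equal weights fails in general (Pinelis 2015), and we use none. We obtain the exact worst-case tail on $[1.93,2]$, an interval that contains the conventional critical value.

Our proofs borrow three devices. The first is a stopping-time argument, introduced for Tomaszewski's problem by Ben-Tal, Nemirovski and Roos (2002), who credit van der Wal. The second is to condition on the largest weights and apply Chebyshev-type bounds to the remainder, as in Keller and Klein (2022). The third is the Stein identity behind the zero-bias transformation (Goldstein and Reinert 1997).

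Section 1 states the main results, Section 2 treats unequal cluster sizes and larger strata, and Section 3 concludes. All proofs are in the Appendix.

## 1. Theoretical Results

### 1.1 Setup

We use CR's fixed-population framework. There are $P$ pairs, indexed by $p$, each with two units, indexed by $g$. The indicator $W_{gp}$ equals one if unit $g$ of pair $p$ is treated. Potential outcomes are nonrandom, and $\bar y_{gp}(1)$ and $\bar y_{gp}(0)$ are their averages over the observations in that unit.

**Assumption 1 (Paired assignment).** Exactly one unit per pair is treated, and the signs $\varepsilon_p=2W_{1p}-1$ are independent and uniform on $\{-1,1\}$.

**Assumption 2 (Equal sizes).** The number of observations is the same in every unit.

Let $\hat\tau_p$ be the treated-minus-control difference in mean outcomes in pair $p$. Let $\tau_p$ be the average effect in that pair, and let $\tau=\sum_p\tau_p/P$ be the average treatment effect. Then
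$$\hat\tau_p=\tau_p+\varepsilon_pd_p,\qquad d_p=\tfrac12\left[\bar y_{1p}(1)+\bar y_{1p}(0)-\bar y_{2p}(1)-\bar y_{2p}(0)\right].$$
We say that the effect is *constant* if $\tau_p=\tau$ for all $p$.

CR show that, with or without pair fixed effects, the regression coefficient and its pair-clustered variance estimator (PCVE) are
$$\hat\tau=\frac1P\sum_p\hat\tau_p,\qquad \widehat{\mathbb V}_{pair}=\frac1{P^2}\sum_p(\hat\tau_p-\hat\tau)^2.$$
Let $t_\nu$ be the 0.975 quantile of Student's distribution with $\nu$ degrees of freedom. The pair-clustered interval is
$$\hat\tau\pm t_{P-1}\sqrt{\tfrac{P}{P-1}\widehat{\mathbb V}_{pair}}.\tag{1}$$
Intervals are closed. The *error rate* of an interval is the probability that it misses $\tau$, that is, that the associated test rejects a true null.

### 1.2 Two Inequalities for Random Signs

Set $S=\sum_p(\hat\tau_p-\tau)$ and $Q=\sum_p(\hat\tau_p-\tau)^2$. Because $\sum_p(\hat\tau_p-\hat\tau)^2=Q-S^2/P$, interval (1) misses $\tau$ if and only if
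$$S^2>\rho_P^2\,Q,\qquad\text{where}\quad \rho_P^2=\frac{P\,t_{P-1}^2}{P-1+t_{P-1}^2}.\tag{2}$$
We check in Appendix C that
$$\rho_P\ge\sqrt3\ \text{ if }P\ge4,\qquad 1.93\le\rho_P<2\ \text{ if }P\ge20.\tag{3}$$

**Theorem 1.1.** *Let $\varepsilon_1,\dots,\varepsilon_P$ be independent uniform signs.*

1. *For all real numbers $d_p$ and $\mu_p$,*
$$\mathbb P\left(\Big(\sum_p\varepsilon_pd_p\Big)^2>3\sum_p(\mu_p+\varepsilon_pd_p)^2\right)\le\frac12.$$
2. *If $\sum_pa_p^2=1$, then*
$$\mathbb P\left(\Big|\sum_p\varepsilon_pa_p\Big|\ge1.93\right)\le\frac18.$$
3. *Point 2 remains true if $(1.93,\,1/8)$ is replaced by $(1.651,\,1/4)$ or by $(1.314,\,1/2)$.*

*Proof.* See Appendices A and B.

The bound in Point 1 is attained by one term with $\mu_1=d_1\neq0$. Those in Points 2 and 3 are attained by four, three, and two equal weights. The last bound in Point 3 also follows from Keller and Klein (2022). We do not claim that the thresholds are the smallest possible.

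### 1.3 The Worst Case with Heterogeneous Effects

**Theorem 1.2.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $P\ge4$, the largest error rate of interval (1), over all potential outcomes, equals $1/2$. It is attained with binary outcomes.*
2. *Consider any confidence set, possibly randomized, that is bounded with probability one for every data set. The supremum of its error rate over all real-valued potential outcomes is at least $1/2$.*

*Proof.* See Appendix C.

Point 1 needs no moment condition, no restriction on the heterogeneity of effects, and no approximation. Point 2 is an elementary argument in the spirit of Bahadur and Savage (1956). Together, they show that the ordinary pair-clustered interval has the best worst-case coverage of any bounded interval. Another variance estimator, another center, or any larger finite critical value cannot improve that worst case. Some restriction on the outcomes, such as CR's, is therefore needed to guarantee any error rate below 50%.

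### 1.4 The Worst Case with a Constant Effect

Call a variance estimator *quadratic* if it equals $P^{-2}\sum_{p,q}A_{pq}\hat\tau_p\hat\tau_q$ for a nonrandom positive semidefinite matrix $A$. The matrix may depend on baseline covariates, which we hold fixed.

**Theorem 1.3.** *Suppose that Assumptions 1 and 2 hold, and consider all populations with a constant effect.*

1. *If $P\ge20$, the largest error rate of interval (1) equals $1/8$. It is attained with binary outcomes and no treatment effect. If $4\le P<20$, the error rate is at most $1/4$.*
2. *Let $P\ge20$. Replace $\frac P{P-1}\widehat{\mathbb V}_{pair}$ in (1) by any quadratic estimator that is unbiased for $\mathbb V(\hat\tau)$ in all these populations. Then the largest error rate is at least $1/8$.*

*Proof.* See Appendix C.

Point 1 shows that influential pairs can multiply the nominal error rate by 2.5, and by no more, once there are 20 pairs. Adding further pairs does not change this worst case. Point 2 shows that the PCVE is minimax in its class. It does not cover randomization tests, which control the error rate under a constant effect.

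Statistical software often applies a further degrees-of-freedom factor greater than one. This widens the interval, so the upper bounds in Theorems 1.2 and 1.3 still hold.

### 1.5 Would Another Standard Error, or Coarser Strata, Do Better?

CR discuss three other variance estimators. They show that the unit-clustered estimator with pair fixed effects is $\widehat{\mathbb V}_{unit}=\widehat{\mathbb V}_{pair}/2$. For even $P$, the pairs-of-pairs estimator, adapted from Abadie and Imbens (2008), is
$$\widehat{\mathbb V}_{pop}=P^{-2}\sum_{r=1}^{P/2}(\hat\tau_{2r-1}-\hat\tau_{2r})^2.$$
The estimator of Bai, Romano and Shaikh (2022) is $\widehat{\mathbb V}_{brs}=(\widehat{\mathbb V}_{pair}+\widehat{\mathbb V}_{pop})/2$.

CR also conjecture that with few units, it may be preferable to form strata of at least four units and use Neyman's estimator (Athey and Imbens 2017). That estimator is a weighted sum of the sample variances within each arm of each stratum.

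**Proposition 1.4.** *Suppose that Assumption 2 holds, and consider all populations with a constant effect.*

1. *Under Assumption 1 with $P\ge20$, the largest error rate of $\hat\tau\pm1.96\,\widehat{\mathbb V}_{unit}^{1/2}$ equals $1/2$.*
2. *Under Assumption 1 with even $P\ge4$, the largest error rate is at least $1/2$ with $\widehat{\mathbb V}_{pop}$ and any critical value, and with $\widehat{\mathbb V}_{brs}$ and critical value $1.96$.*
3. *If two units are treated at random in each stratum of four, the largest error rate with Neyman's estimator is at least $1/3$, for any critical value.*

*Proof.* See Appendix C.

Point 1 shows that the case for clustering by pair does not depend on CR's regularity conditions. Point 3 bears on their conjecture. With as few as eight units and a constant effect, pairs guarantee an error rate of at most $1/4$, which strata of four with Neyman's estimator do not. This is a comparison of worst cases, and it does not rank the two designs in a given population.

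## 2. Extensions

When Assumption 2 fails, CR analyze the pair-fixed-effects estimator and a weighted least squares estimator. Both have the form $\hat\tau_\omega=\sum_p\omega_p\hat\tau_p$, with positive nonrandom weights that sum to one. Both have PCVE $\widehat{\mathbb V}_\omega=\sum_p\omega_p^2(\hat\tau_p-\hat\tau_\omega)^2$. Let $cv=[P\sum_p(\omega_p-1/P)^2]^{1/2}$ be the coefficient of variation of the weights. For a critical value $c>0$, let
$$\kappa=\frac1P+\left(\frac1c+\frac{cv}{\sqrt P}\right)^2.$$

**Proposition 2.1.** *Under Assumption 1, consider the probability that $\hat\tau_\omega\pm c\,\widehat{\mathbb V}_\omega^{1/2}$ misses $\mathbb E[\hat\tau_\omega]$.*

1. *If $\kappa\le1/3$, its largest value over all potential outcomes equals $1/2$.*
2. *If $\kappa\le1.93^{-2}$ and $\mathbb E[\hat\tau_p]$ is the same for all $p$, it is at most $1/8$.*

*Proof.* See Appendix C.

For instance, with 81 pairs and $c=1.96$, Point 1 applies whenever $cv\le0.5$. The proposition does not cover the unweighted regression without fixed effects, whose denominators are random when sizes differ.

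**Proposition 2.2.** *Suppose that Assumption 2 holds and that each of $P$ strata has the same even number of units. Half of them are treated, uniformly at random and independently across strata. Then Point 1 of Theorem 1.2 and Point 1 of Theorem 1.3 hold with strata in place of pairs.*

*Proof.* See Appendix C.

## 3. Conclusion

With equal-sized clusters and Student critical values, randomization alone gives the pair-clustered 5%-level test two guarantees. With at least four pairs, it errs at most half the time, and no bounded interval can promise more for unrestricted outcomes. With at least 20 pairs and a constant effect, it errs at most one time in eight, and no unbiased quadratic variance estimator can promise more. We leave open the exact constant-effect worst case with fewer than 20 pairs.

---

# Appendix

## A. Proof of Point 1 of Theorem 1.1

Replacing $\varepsilon_p$ by $-\varepsilon_p$ where needed, assume that $d_p\ge0$. Write $X_p=\mu_p+\varepsilon_pd_p$, $S=\sum_p\varepsilon_pd_p$, and $Q=\sum_pX_p^2$. For real $h$, let $Y_h=(h+S)^2-3(h^2+Q)$. We must show that $\mathbb P(Y_0>0)\le1/2$.

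Expanding the squares,
$$Y_h=\mathbb E[Y_h]+2\sum_pd_p(h-3\mu_p)\varepsilon_p+2\sum_{p<q}d_pd_q\varepsilon_p\varepsilon_q.$$
The random terms are uncorrelated, and
$$-\mathbb E[Y_h]=2h^2+2\sum_pd_p^2+3\sum_p\mu_p^2,\qquad \mathbb V(Y_h)=4\sum_pd_p^2(h-3\mu_p)^2+4\sum_{p<q}d_p^2d_q^2.\tag{A1}$$
We use Cantelli's inequality in the following form: if $\mathbb E[Y]<0$ and $\mathbb V(Y)\le k\,\mathbb E[Y]^2$, then $\mathbb P(Y>0)\le k/(1+k)$.

**Lemma A.1.** *For every $h$, $\mathbb P(Y_h\le0)\ge4/11$.*

*Proof.* If there is no nonzero $d_p$, then $Y_h\le0$. Otherwise, rescale so that $\sum_pd_p^2=1$. Put $u=\max_pd_p^2\le1$ and $w=2h^2+3\|\mu\|^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\sum_pd_p^2(h-3\mu_p)^2\le\left(|h|+3\sqrt u\,\|\mu\|\right)^2\le\left(\tfrac12+3u\right)w.$$
Also, $4\sum_{p<q}d_p^2d_q^2\le2(1-u^2)$. Since $(2+w)^2\ge\max(8w,4)$, Equation (A1) gives
$$\frac{\mathbb V(Y_h)}{\mathbb E[Y_h]^2}\le\frac{(2+12u)w+2(1-u^2)}{(2+w)^2}\le\frac{2+12u}8+\frac{1-u^2}2\le\frac74.$$
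Cantelli's inequality yields $\mathbb P(Y_h>0)\le7/11$. **QED.**

We now prove Point 1. We may assume that some $d_p$ is positive. Reorder and rescale so that $d_1=\max_pd_p=1$. Changing the signs of all the $\mu_p$ and $\varepsilon_p$ if necessary, assume that $t:=\mu_1\ge0$. If $t>1$, replacing $t$ by $1$ lowers $Q$ and leaves $S$ unchanged, so assume that $t\le1$. Let $v=\sum_{p\ge2}d_p^2$.

#### Case 1: $v\ge3t/4$

Put $\theta=\sum_{p\ge2}\mu_p^2$, $m=\min(1,v)$, and $M=2+2v+3t^2$. As $d_p^2\le m$ for $p\ge2$, Equation (A1) gives
$$-\mathbb E[Y_0]=M+3\theta,\qquad\mathbb V(Y_0)\le36t^2+36m\theta+4v+2v^2.$$
By Cantelli's inequality, it suffices to show that
$$H:=(M+3\theta)^2-36t^2-36m\theta-4v-2v^2\ge0.$$

Suppose first that $6m\le M$. Then $(M+3\theta)^2\ge M^2+36m\theta$, so
$$\begin{aligned}H&\ge4+4v+2v^2+12vt^2-24t^2+9t^4\\&\ge9t^4+9t^3-22.875t^2+3t+4\\&=(3t^2-1.75)^2+t(3t-2.3)^2+(1.425t^2-2.29t+0.9375).\end{aligned}$$
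The second inequality uses $v\ge3t/4$. The last quadratic has discriminant $5.2441-5.34375<0$, so $H>0$.

Suppose next that $6m>M$, which forces $1/2<v<2$. From $(M+3\theta-6m)^2\ge0$,
$$H\ge12mM-36m^2-36t^2-4v-2v^2.$$
If $v\ge1$, the right-hand side is $20v-12-2v^2>0$. If $v<1$, it is $20v-14v^2-36t^2(1-v)$. In that case $20v-14v^2\ge6$. Moreover, $6m>M$ gives $3t^2<4v-2$, so that $36t^2(1-v)\le24(2v-1)(1-v)\le3$. Hence $H>0$.

#### Case 2: $v<3t/4$

Here $t>0$. It suffices to show that
$$\mathbb P(Y_0>0\mid\varepsilon_1=1)\le\mathbb P(Y_0\le0\mid\varepsilon_1=-1).\tag{A2}$$
Let $U_k=\sum_{2\le p\le k}\varepsilon_pd_p$, with $U_1=0$. Let $N$ be the first $p\ge2$ such that $U_{p-1}+d_p\ge t$, and let $B$ be the event that such a $p$ exists. The event $\{N=p\}$ depends only on $\varepsilon_2,\dots,\varepsilon_{p-1}$. On $B$ we have $U_{N-1}<t$, and off $B$ we have $U_P<t$.

*The left-hand side of (A2).* Let $\Delta=(\sqrt3-1)(1+t)$, so that $\Delta<2$. If $\varepsilon_1=1$ and $Y_0>0$, then $|1+U_P|>\sqrt3(1+t)$. By the symmetry of $U_P$, the left-hand side of (A2) is therefore at most
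$$\mathbb P(U_P>t+\Delta)+\mathbb P(U_P>t+\Delta+2).$$
Both events imply $B$, and they require $R=U_P-U_{N-1}$ to exceed $\Delta$ and $\Delta+2$, respectively. Given $N$ and the earlier signs, $R$ is symmetric with variance at most $v$. Moreover,
$$1\{R>\Delta\}+1\{R>\Delta+2\}\le\max(R,0)^2/\Delta^2.$$
Using $(1+t)^2\ge4t$ and $v<3t/4$, we obtain
$$\mathbb P(Y_0>0\mid\varepsilon_1=1)\le\frac{v}{2\Delta^2}\,\mathbb P(B)\le\frac{3}{32(\sqrt3-1)^2}\,\mathbb P(B)\le0.175\,\mathbb P(B).$$

*The right-hand side of (A2).* Suppose that $\varepsilon_1=-1$ and that $B$ occurs, and condition on $N$ and the earlier signs. Let $h_0=-1+U_{N-1}$, which is negative, and let $h=h_0+\varepsilon_Nd_N$. We claim that at least one of the two values of $\varepsilon_N$ gives
$$h^2\le\sum_{p\le N}X_p^2.\tag{A3}$$
If $d_N\le|h_0|$, then $\varepsilon_N=1$ gives $t-1\le h\le0$, so $|h|\le|X_1|$. If $d_N>|h_0|$, then
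$$|h_0+d_N|+|h_0-d_N|=2d_N\le|\mu_N+d_N|+|\mu_N-d_N|,$$
so one value of $\varepsilon_N$ gives $|h|\le|X_N|$. This proves the claim.

Now condition also on $\varepsilon_N$, and apply Lemma A.1 to the terms $p>N$. With probability at least $4/11$, we have $S^2\le3(h^2+\sum_{p>N}X_p^2)$. Under (A3), this implies $Y_0\le0$. Hence
$$\mathbb P(Y_0\le0\mid\varepsilon_1=-1)\ge\tfrac12\cdot\tfrac4{11}\,\mathbb P(B).$$
Since $2/11>0.175$, (A2) holds. **QED.**

## B. Proof of Points 2 and 3 of Theorem 1.1

A *normalized sum* is a variable $R=\sum_i\gamma_i\varepsilon_i$ with positive weights and $\sum_i\gamma_i^2=1$. Suppose that $R$ has a weight $r<1$, and write $R=r\varepsilon+\sqrt{1-r^2}\,R'$. Then $R'$ is a normalized sum, and
$$\mathbb P(R\ge y)=\tfrac12\left[\mathbb P(R'\ge y^-)+\mathbb P(R'\ge y^+)\right],\qquad y^\pm=\frac{y\pm r}{\sqrt{1-r^2}}.\tag{B1}$$
Both thresholds increase with $y$. For $y>0$, $y^+$ increases with $r$. For $y>1$, $y^-$ decreases with $r$ on $[0,1/y]$, and
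$$y^-\ge\sqrt{y^2-1},\qquad\text{because}\quad(y-r)^2-(y^2-1)(1-r^2)=(1-yr)^2.\tag{B2}$$

### B.1 Sums with small weights

Let
$$D(s)=s+\frac{s^3}{3}+\frac{s^5}{3\cdot5}+\frac{s^7}{3\cdot5\cdot7}+\cdots.$$
Then $D'(s)=1+sD(s)$, and $D'$ is even and convex. For $y\ge2/3$, define
$$K(y)=\left[D\!\left(y-\tfrac23\right)+\tfrac13D'\!\left(y-\tfrac23\right)\right]\frac{6y^2+7y+6}{6y+9},\qquad L(y)=\frac1{2+2K(y)}.$$

**Lemma B.1.** *If the weights of a normalized sum $R$ are at most $1/3$, then $\mathbb P(R\ge y)\le L(y)$ for all $y\ge2/3$.*

*Proof.* Write $K=K(y)$ and $e_s=1/(s+7/6)$. Let $g$ be the odd function equal to $D(s)$ for $|s|<y$ and to $K/(s+e_s)$ for $s\ge y$. Define
$$k(s)=1+sg(s)-(1+K)1\{|s|\ge y\}.$$
Then $k$ is even. It equals $D'(s)$ for $|s|<y$, and $-e_sg(s)$ for $s\ge y$.

Let $u_i$ and $w_i$ be the values of $R$ when $\varepsilon_i$ is set to $-1$ and to $1$. Averaging over $\varepsilon_i$ gives
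$$\mathbb E[Rg(R)]=\sum_i\gamma_i^2\,\mathbb E\left[\frac{g(w_i)-g(u_i)}{2\gamma_i}\right],\qquad\mathbb E[k(R)]=\sum_i\gamma_i^2\,\mathbb E\left[\frac{k(u_i)+k(w_i)}2\right].$$
By the definition of $k$, $\mathbb E[k(R)]-\mathbb E[Rg(R)]=1-(1+K)\mathbb P(|R|\ge y)$. The lemma says that this quantity is nonnegative. It therefore suffices to show that, whenever $w-u=2b$ with $0<b\le1/3$,
$$g(w)-bk(w)\le g(u)+bk(u).\tag{B3}$$
Inequality (B3) is unchanged when $(u,w)$ is replaced by $(-w,-u)$. Since $w-u\le y$, three cases remain.

*Both points lie in $(-y,y)$.* Then (B3) reads $\int_u^wD'\le b[D'(u)+D'(w)]$, which holds because $D'$ is convex.

*Both points are at least $y$.* Then (B3) reads $(1+be_w)/(w+e_w)\le(1-be_u)/(u+e_u)$. Using $e_u-e_w=2be_ue_w$,
$$\frac{(1-be_u)(w+e_w)-(1+be_w)(u+e_u)}{b\,e_ue_w}=\tfrac76(u+w)+\tfrac{49}{18}-4-4b^2.$$
As $u+w\ge4/3+2b$, the right-hand side is at least $5/18+b(7/3-4b)>0$.

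*The points satisfy $u<y\le w$.* The left-hand side of (B3) is
$$K\,\frac{6w+7+6b}{6w^2+7w+6}\le K\,\frac{6w+9}{6w^2+7w+6}\le K\,\frac{6y+9}{6y^2+7y+6}=D(u_0)+\tfrac13D'(u_0),$$
where $u_0=y-2/3\ge0$. The second inequality holds because the fraction decreases in $w\ge0$. Next, $u\ge u_0+2/3-2b$, and $D'$ is positive and increasing on $[0,\infty)$. Hence
$$D(u)+bD'(u)\ge D(u_0)+\left(\tfrac23-b\right)D'(u_0)\ge D(u_0)+\tfrac13D'(u_0).$$
**QED.**

The series for $D$ has positive terms, so truncating it gives lower bounds on $K$. Twelve terms suffice for Table 1.

**Table 1. Bounds on $K$ and $L$**

| $y$ | $K(y)\ge$ | $L(y)\le$ | $y$ | $K(y)\ge$ | $L(y)\le$ |
|---|---|---|---|---|---|
| 0.85 | 0.612 | 0.3102 | 2.10 | 10.30 | 0.0443 |
| 1.31 | 1.860 | 0.1749 | 2.12 | 10.78 | 0.0425 |
| 1.36 | 2.074 | 0.1627 | 2.18 | 12.36 | 0.0375 |
| 1.65 | 3.86 | 0.1029 | 2.35 | 18.4 | 0.0258 |
| 1.66 | 3.94 | 0.1013 | 2.40 | 20.75 | 0.0230 |
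| 1.85 | 5.93 | 0.0722 | 2.56 | 30.8 | 0.0158 |
| 1.93 | 7.06 | 0.0621 | 2.89 | 73.8 | 0.0067 |
| 2.06 | 9.42 | 0.0480 | 3.06 | 119 | 0.0042 |

### B.2 Sums of several tail probabilities

For $\lambda\in[0,1/3]$, let $q_\lambda(s)=(1-3\lambda)s^2+\lambda s^4$. This function increases on $[0,\infty)$, and $q_\lambda(s)\ge s^2$ when $s^2\ge3$.

**Lemma B.2.** *Let $R$ be a normalized sum. If $T_1,\dots,T_J$ are positive and, for some $\lambda\in[0,1/3]$, $q_\lambda(T_j)\ge j$ for all $j$, then $\sum_j\mathbb P(R\ge T_j)\le1/2$.*

*Proof.* The number of indices $j$ with $T_j\le|R|$ is at most the largest such index, and hence at most $q_\lambda(R)$. Since $\mathbb E[R^4]=3-2\sum_i\gamma_i^4\le3$, we have $\mathbb E[q_\lambda(R)]\le1$. The result follows from the symmetry of $R$. **QED.**

**Lemma B.3.** *Let $(y_1,\dots,y_8)=(0.85,\,1.85,\,2.06,\,2.144,\,3.12,\,3.12,\,3.12,\,3.12)$. For every normalized sum $R$, $\sum_j\mathbb P(R\ge y_j)\le1/2$.*

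*Proof.* Let $r$ be the largest weight of $R$.

*Case $r\le1/3$.* By Lemma B.1 and Table 1, the sum is at most
$$L(0.85)+L(1.85)+L(2.06)+L(2.12)+4L(3.06)\le0.4897.$$

*Case $1/3<r<0.85$.* By (B1), we must show that the sixteen probabilities $\mathbb P(R'\ge y_j^\pm)$ add up to at most one. The threshold $y_1^-$ is positive, so it contributes at most $1/2$. For the other fifteen, (B2) and $r>1/3$ give the following bounds.

| Thresholds | Positions in the list | Square is at least | $q_{1/5}$ is at least |
|---|---|---|---|
| $y_1^+$ | 1 | 1.57 | 1.1 |
| $y_2^-$ | 2 | 2.42 | 2.1 |
| $y_3^-$ | 3 | 3.24 | 3.3 |
| $y_4^-$ | 4 | 3.59 | 4.01 |
| $y_2^+,y_3^+,y_4^+$ | 5 to 7 | 5.36 | 7.8 |
| $y_5^\pm,\dots,y_8^\pm$ | 8 to 15 | 8.7 | 18 |

By Lemma B.2 with $\lambda=1/5$, they contribute at most $1/2$.

*Case $r\ge0.85$.* Write $R=r\varepsilon+U$, where $U$ has variance $\sigma^2=1-r^2\le0.2775$. If $\sigma=0$, the sum equals $1/2$, so assume that $\sigma>0$. Let $\delta=r-0.85\ge0$. By symmetry, $\mathbb P(U\ge y_1-r)=1-\mathbb P(U>\delta)$. Write the other fifteen thresholds $y_j\pm r$ as $\delta+G_1,\dots,\delta+G_{15}$. We must show that
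$$\sum_{j=1}^{15}\mathbb P(U\ge\delta+G_j)\le\mathbb P(U>\delta).\tag{B4}$$

The gaps $G_j$ are positive. By (B2), $(z-2r)^2\ge(z^2-4)\sigma^2$ for $z>2$. This and $\sigma^2\le0.2775$ give the following bounds.

| Gaps | Positions in the list | $G_j^2/\sigma^2$ is at least |
|---|---|---|
| $2.7-2r$ | 1 | 3.2 |
| $2.91-2r$ and $2.994-2r$ | 2, 3 | 4.4 |
| $1.7$, and $3.97-2r$ four times | 4 to 8 | 10.4 |
| $y_i+0.85$ for $i\ge2$ | 9 to 15 | 26 |

Thus $G_j^2\ge(j+1)\sigma^2$ for all $j$.

Reveal the terms of $U$ one at a time, and let $B$ be the event that some partial sum exceeds $\delta$. On $B$, condition on the signs up to the first time this happens. Let $\gamma$ be the last weight revealed, and let $U'$ be the sum of the unrevealed terms. Then $U'$ is symmetric, with variance $v'\le\sigma^2-\gamma^2$. In particular, $\mathbb P(U>\delta)\ge\mathbb P(B)/2$.

The event $U\ge\delta+G_j$ requires $B$ and $U'\ge G_j-\gamma>0$. By the identity in (B2),
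$$(G_j-\gamma)^2\ge(G_j^2/\sigma^2-1)(\sigma^2-\gamma^2)\ge jv'.$$
If $v'>0$, Lemma B.2 with $\lambda=0$ shows that the fifteen conditional probabilities add up to at most $1/2$. If $v'=0$, they are all zero. The left-hand side of (B4) is therefore at most $\mathbb P(B)/2$. **QED.**

### B.3 Point 2

Let $x=1.93$, and let $R=\sum_ia_i\varepsilon_i$ be a normalized sum with $a_1\ge a_2\ge\cdots$. We must show that $\mathbb P(R\ge x)\le1/16$. With fewer than four terms, $R\le\sqrt3<x$, so assume that there are at least four.

Let $\sigma_k^2=1-\sum_{i\le k}a_i^2$, $r_k=a_k/\sigma_{k-1}$, and $R_k=\sum_{i>k}a_i\varepsilon_i/\sigma_k$. The largest weight of $R_k$ is $r_{k+1}$. Applying (B1) $k$ times produces $2^k$ thresholds. It suffices to show, for one $k\le3$, that the tail probabilities of $R_k$ at those thresholds add up to at most $2^k/16$.

#### Case 1: $r_1\le1/3$

Lemma B.1 gives $\mathbb P(R\ge x)\le L(1.93)<1/16$.

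#### Case 2: $r_1>1/3$ and $r_2\le1/3$

Take $k=1$. If $r_1\le0.41$, the two thresholds are at least $(1.666,\,2.40)$. If $r_1>0.41$, they are at least $(1.65,\,2.56)$. Lemma B.1 applies to $R_1$, and
$$L(1.66)+L(2.40)\le0.1243<\tfrac18,\qquad L(1.65)+L(2.56)\le0.1187<\tfrac18.$$

#### Case 3: $r_1,r_2>1/3$ and $r_3\le1/3$

Take $k=2$, and apply (B1) to the thresholds of Case 2. Lemma B.1 applies to $R_2$.

If $r_1\le0.41$, then $r_2\le a_1/\sigma_1\le0.45$. The four thresholds are then at least $(1.36,\,2.12,\,2.18,\,2.89)$, and their $L$ values add up to at most $0.2494<1/4$.

If $r_1>0.41$, the four thresholds are at least $(1.31,\,2.10,\,2.35,\,3.06)$, and their $L$ values add up to at most $0.2492<1/4$.

#### Case 4: $r_1,r_2,r_3>1/3$

Take $k=3$. Let $b_i=a_i/\sigma_3$, so that $b_1\ge b_2\ge b_3$, and let $s=b_1+b_2+b_3$. For $i\le3$, we have $a_i/\sigma_i>1/\sqrt8$ and $\sigma_{i-1}/\sigma_i>3/\sqrt8$. Hence
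$$b_3>0.3535,\qquad b_2>0.375,\qquad b_1>0.3977,\qquad s>1.126.$$
Put
$$X=x/\sigma_3=x\sqrt{1+b_1^2+b_2^2+b_3^2},\qquad f(s)=x\sqrt{1+s^2/3}\le X.$$
The eight thresholds are $T_1=X-s$ and
$$(T_2,\dots,T_8)=T_1+2\,(b_3,\ b_2,\ b_1,\ b_2+b_3,\ b_1+b_3,\ b_1+b_2,\ s).$$
We must show that $\sum_j\mathbb P(R_3\ge T_j)\le1/2$. Note that
$$T_1\ge f(s)-s,\qquad T_4\ge f(s)-s/3.\tag{B5}$$
The first lower bound decreases on $[0,1.716]$, and the second increases on $[1,\infty)$.

*Suppose that $T_1\ge1$.* Then $T_2>1.7$, $T_3>1.75$, $T_6\ge T_5>2.45$, and $T_8>3.25$. Also, $T_7\ge f(s)+s/3>2.67$. Therefore $q_\lambda(T_j)\ge j$ for every $j\notin\{1,4\}$ and every $\lambda\in[0,1/3]$. For the two remaining indices, (B5) gives the following bounds.

| Range of $s$ | $T_1\ge$ | $T_4\ge$ | $\lambda$ |
|---|---|---|---|
| $[1.126,\,1.29]$ | 1.116 | 1.926 | $1/9$ |
| $[1.29,\,1.4]$ | 1.08 | 1.97 | $1/15$ |
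| $[1.4,\,\infty)$ | 1 (by assumption) | 2 | $0$ |

In each row, $q_\lambda(T_1)\ge1$ and $q_\lambda(T_4)\ge4$, so Lemma B.2 applies.

*Suppose that $T_1<1$.* For $C\ge0$ and $\ell\le3$, the Cauchy–Schwarz inequality gives
$$x\Big(C+\sum_{i\le\ell}b_i^2\Big)^{1/2}-\sum_{i\le\ell}b_i\ge\sqrt{C(x^2-\ell)}.$$
Let $\beta=b_2+b_3$. Taking $\ell=3,2,1$ in turn, we obtain $T_1\ge\sqrt{x^2-3}>0.85$ and
$$T_1\ge\sqrt{(x^2-2)(1+b_3^2)}-b_3,\qquad T_1\ge\sqrt{(x^2-1)(1+\beta^2/2)}-\beta.\tag{B6}$$
The two bounds in (B6) decrease on $[0,0.425]$ and $[0,1.06]$, respectively, and both exceed one at the right endpoint. Likewise, $f(1.716)-1.716>1$. So $T_1<1$ forces $b_3>0.425$, $\beta>1.06$, and $s>1.716$. Using (B5) and (B6) again,
$$\begin{aligned}T_2&\ge\sqrt{(x^2-2)(1+b_3^2)}+b_3>1.85,\\T_3&\ge T_1+\beta\ge\sqrt{(x^2-1)(1+\beta^2/2)}>2.06,\\T_4&\ge f(s)-s/3>2.144,\\T_j&\ge T_1+2\beta>3.12\qquad\text{for }j\ge5.\end{aligned}$$
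Lemma B.3 completes the proof. **QED.**

### B.4 Point 3

Let $R$ be a normalized sum, let $\ell\in\{1,2\}$, and let $\varepsilon_1',\dots,\varepsilon_\ell'$ be further independent signs. Then
$$R^*=\left(\varepsilon_1'+\dots+\varepsilon_\ell'+\sqrt{x^2-\ell}\,R\right)/x$$
is a normalized sum. It is at least $x$ when the new signs all equal one and $R\ge\sqrt{x^2-\ell}$. Point 2 therefore gives $\mathbb P(R\ge\sqrt{x^2-\ell})\le2^\ell/16$. Finally, $\sqrt{x^2-1}<1.651$ and $\sqrt{x^2-2}<1.314$. **QED.**

## C. Proofs of the Remaining Results

### C.1 Equation (3)

For $z^2<P$, we have $\rho_P\ge z$ if and only if $t_{P-1}\ge c_z(P):=z\sqrt{(P-1)/(P-z^2)}$. For $z>1$, both sides decrease in $P$. It is thus enough to compare $c_z$ at the start of a range of values of $P$ with the Student quantile at its end. Table 2 does so.

**Table 2. Student quantiles and required critical values**

| $z$ | Range of $P$ | $c_z(P)\le$ | $t_{P-1}\ge$ |
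|---|---|---|---|
| $\sqrt3$ | 4 | 3 | 3.18 |
| $\sqrt3$ | 5 to 6 | 2.45 | 2.57 |
| $\sqrt3$ | 7 to 11 | 2.13 | 2.22 |
| $\sqrt3$ | 12 or more | 1.92 | 1.95 |
| 1.93 | 20 to 21 | 2.0854 | 2.0859 |
| 1.93 | 22 to 23 | 2.069 | 2.073 |
| 1.93 | 24 to 26 | 2.056 | 2.059 |
| 1.93 | 27 to 31 | 2.040 | 2.042 |
| 1.93 | 32 to 41 | 2.0209 | 2.0210 |
| 1.93 | 42 to 61 | 1.998 | 2.000 |
| 1.93 | 62 to 121 | 1.975 | 1.979 |
| 1.93 | 122 or more | 1.953 | 1.959 |

Similarly, $\rho_P<2$ if and only if
$$t_{P-1}^2<4(P-1)/(P-4).\tag{C1}$$
On the ranges 20 to 30, 31 to 60, 61 to 120, and 121 or more, the left-hand side is at most $4.39$, $4.18$, $4.01$, and $3.93$. The right-hand side is at least $4.46$, $4.21$, $4.10$, and $4$. **QED.**

### C.2 Theorem 1.2

*Point 1.* Let $\mu_p=\tau_p-\tau$. These numbers sum to zero, so $S=\sum_p\varepsilon_pd_p$ and $Q=\sum_p(\mu_p+\varepsilon_pd_p)^2$. The upper bound follows from (2), (3), and Point 1 of Theorem 1.1.

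For the lower bound, let every potential outcome be zero, except that the treated outcomes in unit 1 of pair 1 equal $M$. Then $\tau=M/(2P)$. With probability $1/2$ that unit is untreated, all observed outcomes are zero, and interval (1) is $\{0\}$. Take $M=1$.

*Point 2.* Use the same populations. Given $W_{11}=0$, the distribution of the confidence set does not depend on $M$. The set is bounded with probability one, so the conditional probability that it contains $M/(2P)$ tends to zero as $M\to\infty$. **QED.**

### C.3 Theorem 1.3

For a set $J$ of pairs, define population $\Pi_J$ as follows. Both potential outcomes equal one in unit 1 of each pair in $J$, and all other potential outcomes are zero. Then $\tau_p=0$ and $d_p=1\{p\in J\}$.

*Point 1.* With a constant effect, $Q=\sum_pd_p^2$ is nonrandom. If $Q=0$, the interval never errs. Otherwise, $S/\sqrt Q$ is distributed as a normalized sum. The upper bounds follow from (2), (3), and Points 2 and 3 of Theorem 1.1.

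In $\Pi_J$ with $|J|=4$, the four signs agree with probability $1/8$. Then $S^2=4Q$, which exceeds $\rho_P^2Q$ when $P\ge20$.

*Point 2.* With a constant effect, $\mathbb V(\hat\tau)=P^{-2}\sum_pd_p^2$, and the estimator has expectation
$$P^{-2}\Big(\tau^2\sum_{p,q}A_{pq}+\sum_pA_{pp}d_p^2\Big).$$
Unbiasedness thus requires $A_{pp}=1$ and $\sum_{p,q}A_{pq}=0$, so the off-diagonal entries average $-1/(P-1)$. Averaging over all sets of four pairs, we find one, $J$, with
$$\sum_{p,q\in J}A_{pq}\le4-\frac{12}{P-1}=\frac{4(P-4)}{P-1}.$$
In $\Pi_J$, when the four signs agree, $P^2\hat\tau^2=16$ and $P^2$ times the variance estimate is $\sum_{p,q\in J}A_{pq}$. By (C1), the interval then misses zero. This happens with probability $1/8$. **QED.**

### C.4 Proposition 1.4

*Point 1.* The interval errs if and only if $S^2>\tilde\rho^2Q$, where $\tilde\rho^2=1.9208/(1+1.9208/P)<2$. For $P\ge20$, we have $\tilde\rho^2>1.75>1.314^2$, so Point 3 of Theorem 1.1 gives the upper bound. In $\Pi_{\{1,2\}}$, we have $S^2=2Q>0$ whenever $\varepsilon_1=\varepsilon_2$, so the bound is attained.

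*Point 2.* In $\Pi_{\{1,2\}}$, when $\varepsilon_1=\varepsilon_2$, we have $\hat\tau\ne0$, $\widehat{\mathbb V}_{pop}=0$, and $\widehat{\mathbb V}_{brs}=\widehat{\mathbb V}_{unit}$. Both intervals then err, the second because $\tilde\rho^2<2$.

*Point 3.* Let the treatment have no effect. Let the outcomes be $(1,1,0,0)$ in one stratum and zero elsewhere. In two of that stratum's six assignments, the estimate is nonzero and every within-arm sample variance is zero. **QED.**

### C.5 Proposition 2.1

Let $Z_p=\omega_p(\hat\tau_p-\mathbb E[\hat\tau_\omega])$, $S=\sum_pZ_p$, and $Q=\|Z\|^2$. Each $Z_p$ is an affine function of $\varepsilon_p$, and $\mathbb E[S]=0$. Moreover, $\widehat{\mathbb V}_\omega=\|Z-S\omega\|^2$.

If the interval errs, then $\|Z-S\omega\|<|S|/c$. Writing $\mathbf 1$ for the vector of ones, the triangle inequality gives
$$Q=\frac{S^2}P+\Big\|Z-\frac SP\mathbf 1\Big\|^2<\kappa S^2.$$
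Point 1 of Theorem 1.1 gives the first upper bound, and the example in Section C.2 attains it. If all the $\mathbb E[\hat\tau_p]$ are equal, then every $Z_p$ has mean zero, and Point 2 of Theorem 1.1 gives the second bound. **QED.**

### C.6 Proposition 2.2

Condition on the unordered split of each stratum into two halves. Which half is treated is then decided by independent fair coins. Taking the halves as units gives a paired experiment that satisfies Assumptions 1 and 2, with the same $\tau_p$, the same $\hat\tau_p$, and the same interval. The upper bounds hold conditionally, and hence unconditionally.

The example in Section C.2 still attains $1/2$. To attain $1/8$, let the treatment have no effect, and let the outcome be one in a single unit of each of four strata and zero elsewhere. **QED.**
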